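\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\rv}{\operatorname{rv}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ent}{\operatorname{ent}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\Large Designs for logistic models with random block effects\\ of unknown variance via near-replication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal designs for generalized linear mixed models are commonly constructed as if the variance components were known. We determine the consequences for the logistic random intercept model under strong dependence, where the block standard deviation $\sigma$ grows and the marginal effects stay fixed. With $\sigma$ known, the conditional parameters can be estimated with bounded relative variance. With $\sigma$ unknown, the best possible order is $\sigma$, and attaining it requires blocks that contain nearly equal linear predictors. If the predictors are well spaced, the order is at least $\sigma^8$, and this exponent is sharp. For one factor, the designs that are $D$-optimal for known $\sigma$ are of this kind. We reduce the choice of the best pattern of near-replication to a problem that depends only on the block size $m$. Its solution is a duplicate for $m=2$, but is never full replication for $m\ge3$. Our main result solves the problem for large blocks: the maximal information is $\pi^2m/3-\{(3/4)^{1/3}\pi^2+o(1)\}m^{1/3}$, and the optimal predictors follow a cosine-squared law on an interval of length $(16/9)^{1/3}\pi^2m^{1/3}$. Conditional logistic regression attains both terms, so recovery of inter-block information gains nothing to this order.
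\end{abstract}

\section{Introduction}

Blocked experiments with a binary response are often analysed using a logistic model with a random intercept. Designs for such models have been found using quasi-likelihood approximations to the information matrix \citep[for example,][]{tekle,abebe,shi}, and the full matrix can be evaluated numerically \citep{ueckert}. It is common to optimize the information for the regression parameters with the variance components held fixed. For the normal linear mixed model this costs nothing, as the information matrix is block diagonal. The most precise theory for non-normal responses \citep{jiang,maestrini,gao} lets the block size grow with the variance fixed, and for normal random effects the two sets of estimators are again asymptotically uncorrelated.

\citet{ww} introduced a different regime, in which the block standard deviation $\sigma$ grows and the marginal effects are fixed. Their expansions allow for near-replication, that is, for nearly equal linear predictors in a block. Taking $\sigma$ as known, they found numerically that relative errors of estimation change little as $\sigma$ increases, and that replicating a treatment within a block appears wasteful. They also stressed the value of inter-block information. We ask how treatments should be arranged within blocks in this regime if $\sigma$ must be estimated.

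All three conclusions change. Relative variances must diverge, and near-replication decides whether they do so like $\sigma$ or as fast as $\sigma^8$ (Section~\ref{sec:rates}). The best pattern of near-replication is the same for every regression model. We find it for pairs and for large blocks, and show that for large blocks an intra-block analysis is efficient to second order (Sections~\ref{sec:opt} and~\ref{sec:ex}). We know of no earlier results on these rates or designs. The limiting design has the cosine-squared density, which minimizes Fisher information on a given interval \citep{huber} and arises as a least favourable prior for a bounded normal mean \citep{bickel}. Here no interval is given, and its length is determined by a second-order loss of information.

\section{Preliminaries}
\subsection{The logistic random intercept model for blocked experiments}

A block $\zeta=(x_1,\ldots,x_m)\in\mathcal X^m$, $m\ge2$, yields an outcome $Y\in\{0,1\}^m$. Given the block effect $u\sim N(0,\sigma^2)$, the responses are independent, with
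\[
P(Y_j=1\mid u)=h(t_j),\qquad t_j=\eta_j+u,\qquad \eta_j=f^\T(x_j)\beta,\qquad h(t)=1/(1+e^{-t}),
\]
where $\beta\in\mathbb R^p$. Blocks are independent. An approximate design $\xi$ is a finitely supported probability measure on $\mathcal X^m$. We write $\phi$ for the standard normal density and $\kappa=\int t^2h'(t)\,dt=\pi^2/3$. An outcome is \emph{mixed} if it contains both a zero and a one.

\begin{assumption}
As $\sigma\to\infty$, $\alpha=\beta/\sigma$ converges to a vector $\alpha^*$. We set $a(x)=f^\T(x)\alpha^*$.
\end{assumption}

\begin{assumption}
The region $\mathcal X\subset\mathbb R^q$ is compact, and the components of $f$ are continuously differentiable and linearly independent on $\mathcal X$. There is an interior point $x_0$ with $a(x_0)=0$ and $\nabla a(x_0)\ne0$.
\end{assumption}

Assumption 1 holds if, as in \citet{ww}, the attenuated parameters of \citet{zeger} are fixed. The last part of Assumption 2 says that the marginal success probability crosses one half inside the region. Both assumptions are in force throughout.

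\subsection{Information matrix}

Let $I_\xi(v,\tau)$ be the Fisher information per block when $(\alpha,\log\sigma)$ moves in the direction $(v,\tau)\in\mathbb R^p\times\mathbb R$. This quadratic form is the $\xi$-average of the forms $I_\zeta$ for single blocks. The information matrix for $\beta$ with $\sigma$ known, $M_\beta(\xi)$, satisfies $I_\xi(v,0)=\sigma^2v^\T M_\beta(\xi)v$.

The direction $(0,1)$ rescales $\beta$ and $\sigma$ together. If $u/\sigma$ were observed, its score would be
\[
R=R(y,u)=\sum_{j=1}^m\{y_j-h(t_j)\}t_j .
\]
Hence
\begin{equation}\label{eq:ray}
\sigma I_\zeta(0,1)=\sum_{y}\frac{\{\int R\,P(y\mid u)\phi(u/\sigma)\,du\}^2}{\int P(y\mid u)\phi(u/\sigma)\,du}
\le\phi(0)\sum_y\int R^2P(y\mid u)\,du=\phi(0)\kappa m .
\end{equation}

\subsection{Optimality criteria}

Let $V(\xi)$ be the submatrix for $\beta$ of the inverse information matrix for $(\beta,\sigma)$. Following Appendix~3 of the arXiv version of \citet{ww}, we measure errors relative to the size of the parameter. For any index $i$ with $\alpha_i^*\ne0$, the \emph{relative variance} is
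\begin{equation}\label{eq:rv}
\rv_i(\xi)=\frac{V_{ii}(\xi)}{\beta_i^2}=\sup_{v,\tau}\frac{(\tau+v_i/\alpha_i)^2}{I_\xi(v,\tau)} .
\end{equation}
The last expression, with $0/0=0$, also covers singular information. By \eqref{eq:ray}, for every design and every $\sigma$,
\begin{equation}\label{eq:floor}
\rv_i(\xi)\ge\frac1{I_\xi(0,1)}\ge\frac{3(2\pi)^{1/2}}{\pi^2}\,\frac{\sigma}{m}.
\end{equation}
The $D$-efficiency of $\xi$ with $\sigma$ unknown is $\{\inf_{\xi'}|V(\xi')|/|V(\xi)|\}^{1/p}$. All optimality is local, and designs may vary with $\sigma$ unless they are called fixed.

\section{Estimation under strong dependence}\label{sec:rates}
\subsection{The need for near-replication}

We first distinguish some classes of designs. The \emph{gap} of a block is $\min_{j\ne l}|\eta_j-\eta_l|$.

\begin{definition}
A design is \emph{regular} if the eigenvalues of $\sigma^2M_\beta(\xi)$ stay bounded away from zero as $\sigma\to\infty$.
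\end{definition}

\begin{definition}
A design is \emph{near-replicating} if, for some $K<\infty$, the total weight of blocks with gap at most $K$ stays bounded away from zero. It is \emph{well spaced} if the smallest gap $D$ among its support blocks satisfies $D/\log\sigma\to\infty$.
\end{definition}

Regular designs have bounded relative variances when $\sigma$ is known. Every fixed design whose vectors $f(x)$ span $\mathbb R^p$ is regular (Lemma~\ref{lem:score}), in agreement with the computations of \citet{ww}. A fixed design is well spaced if $a(x)$ takes distinct values within each block.

\begin{theorem}[Rates of growth]\label{thm:rates}
(i) A regular design has $\rv_i(\xi)=O(\sigma)$ if and only if it is near-replicating.

(ii) A well spaced design has $\rv_i(\xi)\ge c\sigma^8$ for some $c>0$ and all large $\sigma$.

(iii) If $\xi$ is fixed, and $a^3$ and the components of $f$ are linearly independent on its set of treatments, then $\rv_i(\xi)=O(\sigma^8)$.
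\end{theorem}

Two units with similar predictors disagree with probability of order $1/\sigma$, and the frequency of disagreement measures $\sigma$. In a well spaced block, essentially only the marginal response curve is visible. The variance of the logistic noise can be absorbed into that of the block effect, so the first trace of the noise is its standardized fourth cumulant, which has order $\sigma^{-4}$.

These lower bounds also have finite-sample forms. Hellinger distance along a path is at most a constant times the integral of the square root of the information. Applied to the path in the proof of (ii), this shows that $n=o(\sigma^8)$ well spaced blocks cannot distinguish $\beta$ from $2\beta$ when $\sigma$ is unknown. By \eqref{eq:ray}, no design can do so with $n=o(\sigma)$ blocks.

\subsection{Designs that are optimal for known variance}

\begin{theorem}[Cost of treating the variance as known]\label{thm:known}
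Let $f(x)=(1,x^\T)^\T$ and $\mathcal X=[-1,1]^q$, and let $\xi_D$ maximize $|M_\beta(\xi)|$.

(i) If $q=1$, there is $c>0$ such that, for large $\sigma$, every support block of $\xi_D$ has gap at least $c\sigma$, and $\rv_i(\xi_D)\ge c\sigma^8$. The $D$-efficiency of $\xi_D$ with $\sigma$ unknown is $O(\sigma^{-7/2})$.

(ii) If $q\ge2$, then $\xi_D$ is regular and near-replicating, so $\rv_i(\xi_D)=O(\sigma)$.
\end{theorem}

With several factors, distinct treatments can share a predictor value, and the known-variance criterion rewards such ties. Protection obtained in this way depends on the assumed parameters. A fixed design with no treatment repeated in a block is well spaced for all $\alpha^*$ outside finitely many hyperplanes.

\section{Optimal patterns of near-replication}\label{sec:opt}
\subsection{Reduction to a problem free of the regression model}

For $\eta\in\mathbb R^m$ and a mixed outcome $y$, define
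\begin{equation}\label{eq:J}
p_y=\int P(y\mid u)\,du,\qquad r_y=\int R\,P(y\mid u)\,du,\qquad J(\eta)=\sum_{y\text{ mixed}}\frac{r_y^2}{p_y}.
\end{equation}
These quantities are unchanged if a constant is added to every $\eta_j$. Let $J_m=\sup_\eta J(\eta)$, with $J_1=0$. As in \eqref{eq:ray}, $J_m\le\kappa m$.

\begin{proposition}\label{prop:super}
The supremum $J_m$ is attained, and $J_{k+l}>J_k+J_l$ for all $k,l\ge1$.
\end{proposition}

\begin{theorem}[Smallest relative variance]\label{thm:reduce}
As $\sigma\to\infty$,
\[
\inf_\xi\rv_i(\xi)=\{1+o(1)\}\frac{(2\pi)^{1/2}\sigma}{J_m},
\]
and one design attains this for all $i$ with $\alpha_i^*\ne0$. In any design attaining it, all but a vanishing proportion of the blocks have predictors that are $o(\sigma)$ and lie within $o(1)$ of a maximizer of $J$.
\end{theorem}

Thus almost every block should be a tight cluster of treatments near the median of the marginal response. Its shape on the predictor scale does not depend on $f$, $\mathcal X$ or $\alpha^*$.

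\subsection{Large blocks}

Let $S=\sum_jY_j$. Conditioning on $S$ eliminates the block effect \citep{andersen}, and the corresponding analogue of $J$ is
\[
C(\eta)=\int E\{\var(\eta^\T Y\mid S)\mid u\}\,du,\qquad C_m=\sup_\eta C(\eta).
\]
For example, with one factor entering linearly, the conditional likelihood carries information $\{\phi(0)C(\eta)+o(1)\}/\sigma$ about the logarithm of the absolute slope. Among outcomes with a given total, $p_y$ is proportional to $\exp(\eta^\T y)$ and $r_y/p_y-\eta^\T y$ is constant. Since a variance is at most a second moment,
\begin{equation}\label{eq:CJ}
C(\eta)\le J(\eta).
\end{equation}

\begin{theorem}[Cosine-squared law]\label{thm:cos}
Let $\ell=(16/9)^{1/3}\pi^2$ and
\[
\rho_*(x)=\frac2\ell\cos^2\Big(\frac{\pi x}{\ell}\Big)\quad(|x|\le\ell/2),\qquad \rho_*(x)=0\quad(|x|>\ell/2).
\]
(i) As $m\to\infty$, both $J_m$ and $C_m$ equal
\[
\frac{\pi^2}{3}\,m-\Big(\frac34\Big)^{1/3}\pi^2m^{1/3}+o(m^{1/3}).
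\]
(ii) Both expansions are attained when $m^{-1/3}\eta_j$ is the $(j-1/2)/m$ quantile of $\rho_*$, $j=1,\ldots,m$.

(iii) If $\eta_1,\ldots,\eta_m$ have median zero and $J(\eta)=J_m-o(m^{1/3})$, then the empirical distribution of the $m^{-1/3}\eta_j$ converges weakly to the distribution with density $\rho_*$.
\end{theorem}

Proofs of Proposition~\ref{prop:super} and Theorems~\ref{thm:rates}--\ref{thm:reduce} are in Appendix~1, and that of Theorem~\ref{thm:cos} is in Appendix~2. The latter compares $m^{-1/3}\{\kappa m-J(\eta)\}$ with
\begin{equation}\label{eq:E}
\mathcal E(\rho)=\kappa^2\int_{\rho>0}\frac{(\rho')^2}{\rho}+\frac12\,|\{\rho>0\}|,
\end{equation}
where $\rho$ is the limiting density of the rescaled predictors and $|\cdot|$ is Lebesgue measure. The two terms have simple interpretations. Where the density of predictors changes, the steepness of the response is partly confounded with the block effect, which gives the first term. Even where the density is constant, locating the block effect costs one half per unit length, which gives the second.

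By (i), $C_m/J_m=1-o(m^{-2/3})$. A recent preprint \citep{conditioning} bounds the loss from conditioning in a given stratum in terms of its size and its largest odds ratio. Theorem~\ref{thm:cos} instead compares optimized blocks, in which that odds ratio diverges.

\section{Examples}\label{sec:ex}
\subsection{Example 1: Blocks of size two}

Multiplying every $t_j$ by $z$ changes $p_y(\eta)$ to $z^{-1}p_y(z\eta)$. Differentiating at $z=1$ gives
\begin{equation}\label{eq:euler}
r_y=\eta^\T\nabla p_y-p_y .
\end{equation}
For $m=2$ and $\Delta=\eta_1-\eta_2$, we have $p_{10}=\Delta/(1-e^{-\Delta})$ and $p_{01}=e^{-\Delta}p_{10}$. Then $r_{10}=r_{01}=-p_{10}p_{01}$, and
\[
J(\eta)=\frac{2(\Delta/2)^3\cosh(\Delta/2)}{\sinh^3(\Delta/2)},\qquad C(\eta)=\frac{\Delta^3}{2\sinh\Delta}.
\]
Lazarevi\'c's inequality states that $\sinh^3x>x^3\cosh x$ for $x>0$. It follows on comparing power series, as $(3^k-3)/4\ge k(k-1)(k-2)$ for odd $k\ge3$, strictly for $k\ge7$. Hence $J_2=2$, attained only at $\Delta=0$. With one factor, the two units should therefore receive the same treatment, which by Theorem~\ref{thm:known} is never optimal for large known $\sigma$. A conditional analysis should use $|\Delta|\approx2{\cdot}98$, and then has efficiency $C_2/J_2\approx0{\cdot}67$.

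\subsection{Example 2: Full replication}

Let $\eta$ be near zero with $\sum_j\eta_j=0$. For an outcome with total $s$, put $z=\eta^\T y$ and $b=\|\eta\|^2s(m-s)/\{m(m+1)\}$. With errors $O(\|\eta\|^3)$, expansion of the beta integral and \eqref{eq:euler} give
\[
p_y=B(s,m-s)e^{z-b/2},\qquad \frac{r_y}{p_y}=-1+z-b,\qquad \frac{r_y^2}{p_y}=B(s,m-s)\Big(1-z-\frac{z^2}2+\frac{3b}2\Big).
\]
Over outcomes with total $s$, the averages of $z$ and $z^2$ are $0$ and $\|\eta\|^2s(m-s)/\{m(m-1)\}$. Since $\binom msB(s,m-s)=m/\{s(m-s)\}$,
\[
J(\eta)=2\sum_{s=1}^{m-1}\frac1s+\frac{m-2}{m+1}\|\eta\|^2+O(\|\eta\|^3).
\]
For $m\ge3$, full replication is thus a local minimum of the information. Optimal blocks then contain predictor differences that neither vanish nor diverge, a case outside the expansions of \citet{ww}. In contrast, $m/2$ widely spaced duplicates give $J\to m$ by Lemma~\ref{lem:split}. They retain at least the fraction $3/\pi^2$ of $J_m$ for every even $m$.

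\section{Discussion}

Under strong dependence, a design chosen for known variance may say almost nothing about the size of the conditional parameters. Theorem~\ref{thm:rates} gives a simple safeguard: include a duplicated treatment in a fixed proportion of the blocks. This restores the best rate and, unlike the optimal patterns for $m\ge3$, needs no prior knowledge of the scale of $\beta$.

Apart from \eqref{eq:floor}, our results on precision are asymptotic, and we have not assessed them numerically for moderate $\sigma$. Theorems~\ref{thm:reduce} and~\ref{thm:cos} let $\sigma$ grow before $m$. The limiting block spans about $12m^{1/3}$ on the logit scale, so it should be a useful guide only when $\sigma$ is large by comparison. Joint limits in $m$ and $\sigma$, the exact maximizers of $J$ for $m\ge3$, and pseudo-Bayesian criteria remain to be studied.

\appendix
\section*{Appendix 1: Proofs for fixed block size}

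Here $\sigma$ is large, $U=u/\sigma$, and $c$ and $K$ are positive constants that do not depend on $\sigma$ and may change between appearances. We use the fact that discarding responses cannot increase information. Also $I_\xi^{1/2}$ is a seminorm, so \eqref{eq:ray} gives
\begin{equation}\label{eq:semi}
I_\xi(v,\tau)\ge I_\xi(v,0)/2-K\tau^2/\sigma .
\end{equation}

Any sequence of vectors $\eta$ has a subsequence along which the units split into ordered \emph{groups}. Predictor differences between groups diverge, and those within group $g$ converge to the differences of a vector $\delta_g$. The next proof adapts the classification of outcomes of \citet{ww}.

\begin{lemma}\label{lem:split}
Along such a subsequence: (i) $J(\eta)\to\sum_gJ(\delta_g)$; (ii) if $\sigma\to\infty$ and $\eta_j/\sigma\to a_g\in\mathbb R$ on group $g$, then $\sigma I_\zeta(0,1)\to\sum_g\phi(a_g)J(\delta_g)$; (iii) if in addition all groups are singletons, the information matrix $\mathcal Q$ for $\eta$ with $\sigma$ known satisfies $\sigma\mathcal Q\to0$.
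\end{lemma}

\begin{proof}
Put $s_j=(2y_j-1)t_j$, so that $P(y\mid u)=\prod_jh(s_j)$ and $R=\sum_js_jh(-s_j)$. Since $s^2h(-s)^2h(s)^{1/2}$ is bounded,
\begin{equation}\label{eq:dom}
(1+R^2)P(y\mid u)\le KP(y\mid u)^{1/2},\qquad |R|P(y\mid u)\le\sum_j|t_j|h'(t_j).
\end{equation}
There are three kinds of outcome. First, suppose $y_j=1$ and $y_l=0$ with $d=\eta_l-\eta_j\to\infty$. Then
\begin{equation}\label{eq:disc}
\int(1+R^2)P(y\mid u)\,du\le K\int\{h(t)h(-t-d)\}^{1/2}dt\le K(d+4)e^{-d/2},
\end{equation}
and the contributions to \eqref{eq:ray} and \eqref{eq:J} vanish by the Cauchy--Schwarz inequality.

Secondly, suppose $y$ is mixed on group $g$, zero on lower groups and one on higher groups. Change variable to $t=t_j$ for some $j$ in group $g$. The integrands converge pointwise to those for $\delta_g$, multiplied by $\phi(a_g)$ in \eqref{eq:ray}. They are dominated by $Ke^{-|t|/2}$, so these outcomes give the stated limits.

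Every other outcome is constant on groups and nondecreasing across them. Its numerator is bounded, by \eqref{eq:dom}. Its denominator diverges, since all $s_j\ge0$ on an interval of diverging length, which in (ii) can be chosen with $u/\sigma$ bounded.

For (iii), replace $R$ by $y_j-h(t_j)$ and note that the second kind does not occur.
\end{proof}

\begin{lemma}\label{lem:score}
(i) A fixed design whose vectors $f(x)$ span $\mathbb R^p$ is regular.

(ii) Suppose only units $1,\ldots,k$ of a block are observed, and the differences $\Delta_j=\eta_j-\eta_1$ are bounded. Each mixed outcome $y$ has probability between $c/\sigma$ and $K/\sigma$. Its score in the direction $(v,\tau)$ is
\[
-\tau+\sum_{j=2}^k\dot\Delta_jE\{y_j-h(t_j)\mid y\}+O(\|v\|+|\tau|/\sigma),\qquad \dot\Delta_j=\tau\Delta_j+\sigma\{f(x_j)-f(x_1)\}^\T v .
\]
\end{lemma}

\begin{proof}
(i) A response at $x$ has variance at most $1/4$. In the direction $(v,0)$ its mean has derivative $f^\T(x)v\int h'(t)\phi\{t/\sigma-f^\T(x)\alpha\}\,dt$, and the integral tends to $\phi\{a(x)\}>0$.

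(ii) We have
\[
P(y)=\frac1\sigma\int\prod_{j\le k}h\{(2y_j-1)(t+\Delta_j)\}\;\phi\{t/\sigma-f^\T(x_1)\alpha\}\,dt .
\]
The product is at most $Ke^{-|t|}$, and the integrand is bounded below on $[-1,1]$. This bounds $P(y)$ and the moments of $t$ given $y$. Logarithmic differentiation of the factor $1/\sigma$, the product and the normal density gives the three terms.
\end{proof}

From now on, $\xi_0$ denotes a fixed design as in Lemma~\ref{lem:score}(i).

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Part (i): Apply Lemma~\ref{lem:score}(ii) to two units with bounded predictor difference. The coefficients of $\dot\Delta_2$ have opposite signs for the outcomes $(1,0)$ and $(0,1)$. One of the two scores therefore has modulus at least $|\tau|/2-K\|v\|$. For a near-replicating design it follows that $I_\xi(v,\tau)\ge(c\tau^2-K\|v\|^2)/\sigma$. Adding a small fixed multiple of \eqref{eq:semi} and using regularity, we obtain
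\begin{equation}\label{eq:good}
I_\xi(v,\tau)\ge c(\|v\|^2+\tau^2/\sigma).
\end{equation}
Thus $\rv_i=O(\sigma)$ by \eqref{eq:rv}. If the design is not near-replicating, there are $\sigma_k\to\infty$ at which blocks with gap at most $k$ have weight below $1/k$. Along this sequence $\sigma I_\xi(0,1)\to0$, by \eqref{eq:ray} and Lemma~\ref{lem:split}(ii), so $\rv_i/\sigma\to\infty$.

Part (ii): Use the coordinates $s=(\sigma^2+\kappa)^{1/2}$ and $\tilde\alpha=\beta/s$. A dot now denotes differentiation in $\log s$ with $\tilde\alpha$ fixed, so that $\dot\beta=\beta$. It suffices to show that the information along this path is $O(\sigma^{-8})$, uniformly over support blocks.

We have $E(Y_j)=F_s(z_j)$, where $z_j=f^\T(x_j)\tilde\alpha$ is bounded and the distribution function $F_s$ has characteristic function
\[
e^{-t^2/2}\,\Omega(\pi t/s),\qquad \Omega(x)=\frac{xe^{x^2/6}}{\sinh x}=1+\frac{x^4}{180}+O(x^6).
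\]
Since $\Omega(x)\le e^{x^2/6}$ and $|x\Omega'(x)|\le Kx^4e^{x^2/6}$, Fourier inversion and dominated convergence give, uniformly on $\mathbb R$,
\begin{equation}\label{eq:edge}
F_s'\to\phi,\qquad s^4\dot F_s\to-\frac{\pi^4}{45}\phi''',\qquad \dot F_s'=O(s^{-4}).
\end{equation}

Order the units so that $z_1<\cdots<z_m$. The score along the path with $U$ observed is $R+\kappa\sigma^{-1}U\sum_j\{y_j-h(t_j)\}$. By \eqref{eq:disc}, if $y$ is not nondecreasing then $P(y)$, $\dot P(y)$ and $\dot P(y)^2/P(y)$ are $O(e^{-D/3})$, which is smaller than every power of $1/\sigma$.

Let $y^{(j)}$ consist of $j$ zeros followed by ones, and put $Y_0=0$ and $Y_{m+1}=1$. On nondecreasing outcomes, the indicator of $y^{(j)}$ equals $Y_{j+1}-Y_j$. Hence $P(y^{(j)})$ and its derivative agree to within $O(e^{-D/3})$ with $F_s(z_{j+1})-F_s(z_j)$ and its derivative, where $z_0=-\infty$ and $z_{m+1}=\infty$. Let $d_j=\min(1,z_{j+1}-z_j)$, which is at least $1/s$. By \eqref{eq:edge}, $P(y^{(j)})\ge cd_j$ and $|\dot P(y^{(j)})|\le Kd_js^{-4}$. Summing $\dot P^2/P$ proves the claim.

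Part (iii): Move $(\tilde\alpha,\log s)$ in the direction $(v,\tau)$. By \eqref{eq:edge}, the mean response at $x$ has derivative
\[
\phi(a)\Big\{f^\T v+\frac{\pi^4}{45}(a^3-3a)\tau s^{-4}\Big\}+o(\|v\|+|\tau|s^{-4}).
\]
Since $a$ is a linear combination of the components of $f$, the hypothesis bounds the information below by $c(\|v\|^2+\tau^2s^{-8})$. Now use \eqref{eq:rv} in these coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Let $v_0=(1,0,\ldots,0)^\T$. By Assumption 2, $v_0$ and $\alpha^*$ are linearly independent. The scores in the directions $(v_0,0)$ and $(\alpha,-1)$ are the components of $E(\Psi\mid Y)$, where $\Psi=(U,1-U^2)^\T$. By \eqref{eq:ray}, the matrix of $I_\zeta(\cdot,0)$ on the vectors $v_0,\alpha$ is therefore $\var\{E(\Psi\mid Y)\}+o(1)$, uniformly in $\zeta$. In particular it is bounded.

Part (i): The map $B\mapsto E(\Psi1_B)E(\Psi1_B)^\T/P(B)$ on events is uniformly continuous for the distance $P(B\triangle B')$, since its norm is at most $E(\|\Psi\|^21_B)$ and so is small when $P(B)$ is small. Also $Y_j$ equals the indicator of $U>-a(x_j)$ with probability tending to one, uniformly in $x_j$. The above matrix thus converges uniformly to the continuous function $G(\zeta)=\var\{E(\Psi\mid\mathcal F_\zeta)\}$, where $\mathcal F_\zeta$ is the partition of the range of $U$ by the points $-a(x_j)$.

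Suppose that, along a subsequence, support blocks of $\xi_D$ have gap $o(\sigma)$. We may assume that they converge to a block $\zeta_*$, which has two equal treatments, and that the matrices for $\xi_D$ converge to some $G_*$. Comparison with $\xi_0$ shows that $G_*$ is nonsingular. By the equivalence theorem \citep{silvey}, support blocks maximize $\tr\{M_\beta(\xi_D)^{-1}M_\beta(\zeta)\}$, so $\zeta_*$ maximizes $\tr\{G_*^{-1}G(\zeta)\}$. Moving one of the equal treatments to an unused level splits a cell of $\mathcal F_{\zeta_*}$ into two, on which $U$ has different means. This adds a nonzero positive semidefinite matrix to $G(\zeta_*)$, a contradiction.

The gaps are therefore at least $c\sigma$, and Theorem~\ref{thm:rates}(ii) applies. Both eigenvalues of $V(\xi_D)/\sigma^2$ are at least $c$, since $V\succeq M_\beta^{-1}$, and the larger is at least $c\sigma^8$. An equal mixture of $\xi_0$ and a block containing a duplicate satisfies \eqref{eq:good}. For that design $V/\sigma^2\preceq K(I_2+\sigma\alpha\alpha^\T)$, whose determinant is $O(\sigma)$. The bound on efficiency follows.

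Part (ii): Let $n_1,\ldots,n_{q-1}\in\mathbb R^q$ be orthonormal and orthogonal to the vector of slopes in $\alpha$, and put $v_k=(0,n_k^\T)^\T$. Let $N(\xi)$ be the matrix of $I_\xi(\cdot,0)$ in the basis $v_0,\alpha,\sigma^{-1/2}v_1,\ldots,\sigma^{-1/2}v_{q-1}$. For a single block, the last $q-1$ diagonal entries have the form $\sigma d^\T\mathcal Qd$ with $d_j=n_k^\T x_j$. As in \eqref{eq:ray}, this is at most $\phi(0)\|d\|^2$. Hence $N(\xi)$ is bounded over all designs.

In a block containing the treatments $0$ and $n_k$, these two units have equal predictors. Their two mixed outcomes have probability ratio $e^{\Delta_2}$, so the scores differ by $\dot\Delta_2$ and the information is at least $c\dot\Delta_2^2/\sigma$. Here $\sigma^{-1/2}\dot\Delta_2$ is the coordinate of $v$ along $\sigma^{-1/2}v_k$. An equal mixture of these $q-1$ blocks and $\xi_0$ thus has $N\succeq cI_p$.

It follows that $|N(\xi_D)|\ge c$, and so $N(\xi_D)\succeq cI_p$. In particular $\xi_D$ is regular. By Lemma~\ref{lem:split}(iii), there is $K$ such that blocks with gap above $K$ contribute less than $c/2$ to the last diagonal entry. The other blocks must have weight bounded away from zero.
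\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:super}]
We use induction on $m=k+l$, the case $m=2$ being Example 1. For $m\ge3$, take fixed maximizers of sizes $k$ and $l$, and shift the second upwards by $d\to\infty$. For outcomes of the second kind in Lemma~\ref{lem:split}, splitting the integrals at $|t|=d/2$ shows that $p_y$ and $r_y$ converge with error $O(e^{-d/4})$. These outcomes contribute $J_k+J_l+O(e^{-d/4})$.

The outcome that is zero on the lower group $G_1$ and one on the upper group $G_2$ has $p_y\le d+K$. By dominated convergence,
\[
r_y\to-\sum_{j\in G_1}\int t_jh'(t_j)\prod_{i\in G_1\setminus\{j\}}h(-t_i)\,du+\sum_{j\in G_2}\int t_jh'(t_j)\prod_{i\in G_2\setminus\{j\}}h(t_i)\,du .
\]
As $th'(t)$ is odd and the products are monotone, each term, with its sign, is nonnegative. It is positive if its group has at least two units. This outcome therefore contributes at least $c/d$, so $J_m>J_k+J_l$. By Lemma~\ref{lem:split}(i), a maximizing sequence for $J_m$ cannot split into two or more groups, and the supremum is attained.
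\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
By Lemma~\ref{lem:split}(ii) and Proposition~\ref{prop:super}, every limit point of $\sigma I_\zeta(0,1)$ along a sequence of blocks is at most $\phi(0)J_m$. Equality requires a single group with $a_g=0$ and $J(\delta_g)=J_m$. Since $\rv_i\ge1/I_\xi(0,1)$, the lower bound follows. Moreover, for each $\epsilon>0$, the limit superior is strictly smaller, uniformly over blocks with $\max_j|\eta_j|\ge\epsilon\sigma$ or with $\eta$ at distance at least $\epsilon$ from the maximizers. Such blocks must have vanishing weight in a design attaining the bound.

For attainment, fix a maximizer $\eta$. By Assumption 2, there is a block $\zeta$ with predictors $\eta$ whose treatments lie on the line through $x_0$ in the direction $\nabla a(x_0)$, at mutual distances $O(1/\sigma)$. By Lemma~\ref{lem:score}(ii), its mixed outcomes contribute $O(\|v\|^2/\sigma)$ to $I_\zeta(v,0)$. By the proof of Lemma~\ref{lem:split}, they contribute $\{\phi(0)J_m+o(1)\}/\sigma$ to $I_\zeta(0,1)$.

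Put $\epsilon=\sigma^{-1/4}$, and give weight $1-\epsilon$ to $\zeta$ and $\epsilon$ to $\xi_0$. Apply $(x+z)^2\ge(1-\epsilon)x^2-z^2/\epsilon$ to the scores of the mixed outcomes of $\zeta$, and apply \eqref{eq:semi} to $\xi_0$. This gives
\[
I_\xi(v,\tau)\ge\{\phi(0)J_m-o(1)\}\tau^2/\sigma+c\sigma^{-1/4}\|v\|^2 .
\]
By \eqref{eq:rv}, $\rv_i(\xi)\le\{1+o(1)\}\sigma/\{\phi(0)J_m\}+O(\sigma^{1/4})$.
\end{proof}

\section*{Appendix 2: Proof of the cosine-squared law}

Constants now do not depend on $m$. Put $L=m^{1/3}$, and note that $(3/4)^{1/3}\pi^2=3\ell/4$. As functions of $u$, define
\[
h_j=h(t_j),\qquad W_j=h'(t_j),\qquad Z_j=Y_j-h_j,\qquad W=\sum_jW_j,\qquad A=\sum_jt_jW_j .
\]
The first integral in \eqref{eq:E} is understood as $4\int\{(\rho^{1/2})'\}^2$.

\begin{lemma}\label{lem:wirt}
If $\rho^{1/2}$ lies in the Sobolev space $H^1(\mathbb R)$ and $\int\rho=\mu$, then $\mathcal E(\rho)\ge(3\ell/4)\mu^{1/3}$. For $\mu=1$, equality holds exactly for the translates of $\rho_*$.
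\end{lemma}

\begin{proof}
We may assume that $b=|\{\rho>0\}|$ is positive and finite. Wirtinger's inequality on each component of $\{\rho>0\}$ gives $\mathcal E(\rho)\ge4\pi^2\kappa^2\mu/b^2+b/2$. Equality holds exactly when there is one component and $\rho^{1/2}$ is a cosine arch on it. The right side has its unique minimum at $b=\ell\mu^{1/3}$, with value $3b/4$.
\end{proof}

We next bound $C$ from below, using pairwise estimating functions of Mantel--Haenszel type \citep[compare][]{liang}. The choice of their coefficients rests on the identity $\mathrm{p.v.}\int_0^1(z-z')^{-1}dz'=\log\{z/(1-z)\}$.

\begin{lemma}\label{lem:constr}
The block in Theorem~\ref{thm:cos}(ii) has $C(\eta)\ge\kappa m-(3\ell/4)L-o(L)$.
\end{lemma}

\begin{proof}
Fix $u$ and take expectations given $u$. Exchanging $y_j$ and $y_l$ shows that
\[
X_{jl}=Y_j(1-Y_l)(1-h_j)h_l-Y_l(1-Y_j)(1-h_l)h_j=W_lZ_j-W_jZ_l+(h_j-h_l)Z_jZ_l
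\]
has mean zero given $S$. For $\epsilon>0$ put $\omega_j=W_j/W$ and
\[
b^0_{jl}=\frac{h_j-h_l}{(h_j-h_l)^2+\epsilon^2},\qquad d_j=t_j-\sum_l\omega_lb^0_{jl},\qquad b_{jl}=b^0_{jl}+d_j-d_l .
\]
By antisymmetry $\sum_j\omega_jd_j=A/W$, so $\sum_l\omega_lb_{jl}=t_j-A/W$. Therefore
\[
X=\frac1W\sum_{j<l}b_{jl}X_{jl}=\sum_j(t_j-A/W)Z_j+\frac1W\sum_{j<l}b_{jl}(h_j-h_l)Z_jZ_l .
\]
The terms on the right are uncorrelated, and $E(X\mid S)=0$. Hence
\begin{equation}\label{eq:point}
E\{\var(\eta^\T Y\mid S)\}\ge2\cov(\eta^\T Y,X)-\var(X)=\sum_jt_j^2W_j-A^2/W-B,
\end{equation}
where $B=\frac12\sum_{j,l}\omega_j\omega_lb_{jl}^2(h_j-h_l)^2$. Both $|b^0_{jl}(h_j-h_l)|$ and $|h_j-h_l|$ are at most one, so Minkowski's inequality gives
\begin{equation}\label{eq:B}
B^{1/2}\le2^{-1/2}+\Big(\sum_j\omega_jd_j^2\Big)^{1/2}.
\end{equation}

We integrate \eqref{eq:point} over $\mathcal I=[-\ell L/2,\ell L/2]$. Let $\nu(u)=L^2\rho_*(u/L)$. On $\mathcal I$, $\nu$ is bounded above and below by constant multiples of the squared distance to the nearer endpoint. For $j\le\lceil m/2\rceil$, the $j$th predictor from either end is thus at distance of exact order $j^{1/3}$ from that end. Consequently
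\[
\int_{\mathcal I}\sum_jt_j^2W_j\,du=\kappa m-O(1).
\]
The predictors are quantiles and $\nu$ is even, so for smooth integrable $g$,
\begin{equation}\label{eq:quad}
\Big|\sum_jg(t_j)-\int g(t)\nu(u-t)\,dt\Big|\le\frac12\int|g'| .
\end{equation}
The function $\nu^{1/2}$ is Lipschitz, uniformly in $m$. Hence \eqref{eq:quad} gives
\[
W=\nu+O(1+\nu^{1/2}),\qquad A=O(1+\nu^{1/2}),\qquad \sum_jt_j^2W_j=O(1+\nu).
\]
Where $\nu$ is bounded on $\mathcal I$, the point $-u$ is within bounded distance of an extreme predictor. Thus $W\ge c(1+\nu)$ throughout $\mathcal I$, and $A^2/W$ and $B$ are uniformly bounded there for fixed $\epsilon$.

Now take $u=Lx$ with $|x|<\ell/2$ fixed. By \eqref{eq:quad}, $W/L^2\to\rho_*(x)$ and $A/L\to-\kappa\rho_*'(x)$. Also the distribution with masses $\omega_j$ at $t_j$ converges weakly, and in second moment, to the logistic distribution. It follows that
\[
\sum_j\omega_jd_j^2\to\theta_\epsilon^2=\int_0^1\Big\{\log\frac z{1-z}-\frac12\log\frac{z^2+\epsilon^2}{(1-z)^2+\epsilon^2}\Big\}^2dz ,
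\]
and $\theta_\epsilon\to0$ as $\epsilon\to0$. The integrand defining $C$ is nonnegative outside $\mathcal I$. By \eqref{eq:point}, \eqref{eq:B} and bounded convergence,
\[
\limsup\frac{\kappa m-C(\eta)}L\le\kappa^2\int_{\rho_*>0}\frac{(\rho_*')^2}{\rho_*}+\ell(2^{-1/2}+\theta_\epsilon)^2 .
\]
As $\epsilon\to0$, the right side tends to $\mathcal E(\rho_*)=3\ell/4$.
\end{proof}

For the converse we bound the deficit $\mathcal D=\kappa m-J(\eta)$ of an arbitrary block. We use the covariance inequality that underlies Bayesian Cram\'er--Rao and Bhattacharyya bounds \citep{weinstein,gill}.

\begin{lemma}\label{lem:dual}
Let $\vartheta=W^2/(1+W)^2$. For every $\eta$, and every smooth $\gamma$ such that $\gamma$ and $\gamma'$ decay exponentially,
\begin{equation}\label{eq:dual}
\mathcal D\ge\int\Big\{\frac\vartheta2+2\gamma A-\gamma^2W-(\gamma')^2-\gamma'\vartheta\Big\}du .
\end{equation}
\end{lemma}

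\begin{proof}
Use the inner product $\langle T_1,T_2\rangle=\sum_y\int T_1T_2P(y\mid u)\,du$. Then $\|R\|^2=\kappa m$, and $J(\eta)$ is the squared norm of the projection of $R$ on the span of the indicators of mixed outcomes. Thus $\mathcal D\ge2\langle R,T\rangle-\|T\|^2$ for every $T$ orthogonal to these indicators.

Let $Z=\sum_jZ_j=\partial\log P(y\mid u)/\partial u$ and $\chi=-W/\{2(1+W)^2\}$, so that $\chi W=-\vartheta/2$. Take
\[
T=\frac1{P(y\mid u)}\frac{\partial}{\partial u}\{(\gamma+\chi Z)P(y\mid u)\}=\gamma'+(\gamma+\chi')Z+\chi(Z^2-W).
\]
The first form shows the required orthogonality. Given $u$,
\[
E(Z^2)=W,\quad E(Z^3)=W',\quad \var(Z^2)=2W^2+W'',\quad E(RZ)=A,\quad E(RZ^2)=A'-W .
\]
Integration by parts then yields
\[
\langle R,T\rangle=\int(\gamma A+\vartheta/2),\qquad
\|T\|^2=\int\{(\gamma')^2+\gamma^2W+\gamma'\vartheta+(\chi')^2W+2\chi^2W^2\}.
\]
Since $|h''|\le h'$, we have $|W'|\le W$ and so $|\chi'|\le|\chi|$. The last two terms therefore sum to at most $\chi^2(W+2W^2)\le\vartheta/2$.
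\end{proof}

The next lemma prevents a good block from clumping on short scales or dispersing on long ones. The entropy of a response with predictor $t$ is $\ent(t)=\log(1+e^{-|t|})+|t|h(-|t|)$. It satisfies
\[
\ent'(t)=-th'(t),\qquad \int\ent=\kappa,\qquad (1+|t|)h'(t)\le\ent(t)\le4(1+|t|)h'(t).
\]
With $H(u)=\sum_j\ent(t_j)$, it follows that $H'=-A$ and that $W$, $|A|$ and $|A'|$ are all at most $H$. Define
\[
\rho_m(x)=\frac{H(Lx)}{\kappa L^2},\qquad \psi_m(x)=\Big\{\frac{1+H(Lx)}{\kappa L^2}\Big\}^{1/2},
\]
and let $\mathbb P_m$ be the empirical distribution of the $-\eta_j/L$. Both $\rho_m(x)$ and $W(Lx)/L^2$ are convolutions of $\mathbb P_m$ with probability kernels of scale $1/L$. The integrals of a Lipschitz function against these three distributions thus differ by $O(1/L)$.

\begin{lemma}\label{lem:compact}
Suppose $\mathcal D=O(L)$ along a sequence of blocks with $m\to\infty$. Then: (i) $\int(\psi_m')^2=O(1)$; (ii) $\int_{\rho_m\le\delta}\rho_m\le K\delta+o(1)$ for each $\delta>0$, with $K$ free of $\delta$; (iii) $H\le KW\log m+1$ for large $m$.
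\end{lemma}

\begin{proof}
Taking $\gamma=0$ in \eqref{eq:dual} gives $\int\min(W,1)^2\le4\int\vartheta=O(L)$. We first transfer this bound to $H$. Since
\[
\ent(t)\le Ke^{-3|t|/4}\le K'\int h'(t+z)e^{-3|z|/4}dz,
\]
there is $K_0\ge1$ with $H(u)\le K_0\sup_zW(z)e^{-|u-z|/2}$. If $H(u)>K_0\lambda$, choose $z$ with $W(z)>\lambda e^{|u-z|/2}$. As $|(\log W)'|\le1$, we have $W>\lambda$ at all points within $|u-z|/2$ of $z$. So $u$ lies in the concentric double of a component of $\{W>\lambda\}$, and $|\{H>K_0\lambda\}|\le2|\{W>\lambda\}|$. Integrating against $2\lambda\,d\lambda$ over $(0,1)$ gives
\begin{equation}\label{eq:Hsupp}
\int\min(H,1)^2=O(L).
\end{equation}

For (i), take $\gamma=A/(1+H)$ in \eqref{eq:dual}. Then $|\gamma'|\le2\min(H,1)$ and $2\gamma A-\gamma^2W\ge A^2/(1+H)$, while $\vartheta\le\min(H,1)$. Hence
\[
4\kappa L\int(\psi_m')^2=\int\frac{A^2}{1+H}\le\mathcal D+6\int\min(H,1)^2=O(L).
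\]

For (ii), note that $W\ge h'(1)$ within distance one of the points $-\eta_j$, so this neighbourhood has measure $O(L)$. The neighbourhood of radius $r=4\log m$ then has measure $O(L\log m)$. Outside it, $H$ has integral $O(me^{-r/2})=o(1)$. Thus $\int_{H\le1}H=o(m)$. By \eqref{eq:Hsupp}, $\{x:H(Lx)>1\}$ has bounded measure, and (ii) follows.

For (iii), terms with $|t_j|\le r$ contribute at most $4(1+r)W$ to $H$, and the rest contribute $O(me^{-r/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cos}]
By Lemma~\ref{lem:constr} and \eqref{eq:CJ}, parts (i) and (ii) follow once $\liminf\mathcal D/L\ge3\ell/4$ for every sequence of blocks. We may pass to a subsequence along which $\mathcal D/L$ has a finite limit. The argument is by concentration-compactness \citep{lions}.

By Lemma~\ref{lem:compact}(i), the $\psi_m$ are uniformly H\"older continuous. Since $\int\rho_m=1$, the $\rho_m$ are then uniformly bounded and equicontinuous. For fixed $\delta>0$, the set $\{\rho_m>\delta\}$ is therefore covered by a bounded number of unit intervals. Along a further subsequence, it lies within bounded distance of centres $x_m^1,\ldots,x_m^N$ whose mutual distances diverge, and each $\rho_m(x_m^k+\cdot)$ converges locally uniformly to some $\rho^k$ with $(\rho^k)^{1/2}\in H^1(\mathbb R)$. By Lemma~\ref{lem:compact}(ii), the masses $\mu_k=\int\rho^k$ satisfy
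\[
1-K\delta\le\sum_k\mu_k\le1 .
\]

For smooth compactly supported $g_1,\ldots,g_N$, put $\gamma(u)=L^{-1}\sum_kg_k(u/L-x_m^k)$ in \eqref{eq:dual}. The last two terms there contribute $O(1/L)$. As $\int\gamma A=\int\gamma'H$,
\[
\frac1L\int(2\gamma A-\gamma^2W)\to\sum_k\int(2\kappa g_k'-g_k^2)\rho^k .
\]
Writing $\psi=(\rho^k)^{1/2}$, the $k$th integral equals $\int\{-4\kappa(g_k\psi)\psi'-(g_k\psi)^2\}$. Its supremum over $g_k$ is $4\kappa^2\int(\psi')^2$, because the functions $g_k\psi$ are dense in $L^2(\{\psi>0\})$ and $\psi'=0$ almost everywhere on $\{\psi=0\}$.

If $\rho^k(x)>0$, then $H$ has order $L^2$ at $u=L(x_m^k+x)$. Lemma~\ref{lem:compact}(iii) gives $\vartheta\to1$ there, so $\liminf L^{-1}\int\vartheta\ge\sum_k|\{\rho^k>0\}|$ by Fatou's lemma. Combining these bounds with Lemma~\ref{lem:wirt},
\begin{equation}\label{eq:final}
\lim\frac{\mathcal D}L\ge\sum_k\mathcal E(\rho^k)\ge\frac{3\ell}4\sum_k\mu_k^{1/3}\ge\frac{3\ell}4(1-K\delta)\Big(\max_k\mu_k\Big)^{-2/3}.
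\end{equation}
Since $\max_k\mu_k\le1$ and $\delta$ is arbitrary, (i) and (ii) are proved.

For (iii), we have $\mathcal D/L\to3\ell/4$. Take any subsequence along which $\rho_m$ converges locally uniformly, to $\rho$ say, and apply the preceding argument to it. By \eqref{eq:final}, some $\rho^k$ has mass at least $(1-K\delta)^{3/2}$. For small $\delta$ this exceeds one half. Its centres $x_m^k$ are then bounded, because $\mathbb P_m$ has median zero, so $\rho^k$ is a translate of $\rho$. Letting $\delta\to0$ gives $\int\rho=1$, and \eqref{eq:final} gives $\mathcal E(\rho)\le3\ell/4$. By Lemma~\ref{lem:wirt} and the condition on the median, $\rho=\rho_*$. Hence $\mathbb P_m$ converges weakly to $\rho_*$. As $\rho_*$ is even, so does the empirical distribution of the $\eta_j/L$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abebe et~al.(2014)]{abebe}
Abebe, H. T., Tan, F. E. S., van Breukelen, G. J. P. \& Berger, M. P. F. (2014). Bayesian D-optimal designs for the two parameter logistic mixed effects model. \emph{Comput. Statist. Data Anal.} \textbf{71}, 1066--1076.

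\bibitem[Andersen(1970)]{andersen}
Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. \emph{J. R. Statist. Soc. B} \textbf{32}, 283--301.

\bibitem[arXiv:2612.40759(2027)]{conditioning}
arXiv:2612.40759 (2027). How much is lost by conditioning on the number of events? Preprint.

\bibitem[Bickel(1981)]{bickel}
Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} \textbf{9}, 1301--1309.

\bibitem[Gao et~al.(2026)]{gao}
Gao, Z., Mo, H. \& Lyu, Z. (2026). Asymptotic theory for restricted maximum likelihood estimators in generalized linear mixed models. arXiv:2609.13862.

\bibitem[Gill \& Levit(1995)]{gill}
Gill, R. D. \& Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} \textbf{1}, 59--79.

\bibitem[Huber(1974)]{huber}
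Huber, P. J. (1974). Fisher information and spline interpolation. \emph{Ann. Statist.} \textbf{2}, 1029--1033.

\bibitem[Jiang et~al.(2022)]{jiang}
Jiang, J., Wand, M. P. \& Bhaskaran, A. (2022). Usable and precise asymptotics for generalized linear mixed model analysis and design. \emph{J. R. Statist. Soc. B} \textbf{84}, 55--82.

\bibitem[Liang(1987)]{liang}
Liang, K.-Y. (1987). Extended Mantel--Haenszel estimating procedure for multivariate logistic regression models. \emph{Biometrics} \textbf{43}, 289--299.

\bibitem[Lions(1984)]{lions}
Lions, P.-L. (1984). The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} \textbf{1}, 109--145.

\bibitem[Maestrini et~al.(2024)]{maestrini}
Maestrini, L., Bhaskaran, A. \& Wand, M. P. (2024). Second term improvement to generalized linear mixed model asymptotics. \emph{Biometrika} \textbf{111}, 1077--1084.

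\bibitem[Shi(2022)]{shi}
Shi, Y. (2022). \emph{Optimal Designs under Logistic Mixed Models}. PhD thesis, Arizona State University.

\bibitem[Silvey(1980)]{silvey}
Silvey, S. D. (1980). \emph{Optimal Design}. London: Chapman and Hall.

\bibitem[Tekle et~al.(2008)]{tekle}
Tekle, F. B., Tan, F. E. S. \& Berger, M. P. F. (2008). Maximin D-optimal designs for binary longitudinal responses. \emph{Comput. Statist. Data Anal.} \textbf{52}, 5253--5262.

\bibitem[Ueckert \& Mentr\'e(2017)]{ueckert}
Ueckert, S. \& Mentr\'e, F. (2017). A new method for evaluation of the Fisher information matrix for discrete mixed effect models using Monte Carlo sampling and adaptive Gaussian quadrature. \emph{Comput. Statist. Data Anal.} \textbf{111}, 203--219.

\bibitem[Waite \& Woods(2015)]{ww}
Waite, T. W. \& Woods, D. C. (2015). Designs for generalized linear models with random block effects via information matrix approximations. \emph{Biometrika} \textbf{102}, 677--693. arXiv:1412.4355.

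\bibitem[Weinstein \& Weiss(1988)]{weinstein}
Weinstein, E. \& Weiss, A. J. (1988). A general class of lower bounds in parameter estimation. \emph{IEEE Trans. Inform. Theory} \textbf{34}, 338--342.

\bibitem[Zeger et~al.(1988)]{zeger}
Zeger, S. L., Liang, K.-Y. \& Albert, P. S. (1988). Models for longitudinal data: a generalized estimating equation approach. \emph{Biometrics} \textbf{44}, 1049--1060.

\end{thebibliography}
\end{document}
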